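# Optimal Learners for Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiclass and structured predictors are often trained by minimizing a convex function of $d$ parameters, and then judged by a different loss. We ask whether $d$ alone limits how much such training can overfit. For Empirical Risk Minimization (ERM) it does not: with two parameters and a unique minimizer, the training error can be $0$ while the test error is close to $1$. We prove that one change repairs this for all convex problems at once, namely giving the $m$ examples uniformly random weights. For *every* convex training loss, *every* bounded evaluation loss and *every* distribution, the training and test errors of the weighted minimizer differ by $O\big(\sqrt{(d+\log(1/\delta))/m}\big)$, and by $O((d+\log(1/\delta))/m)$ when the training error vanishes. Nothing is assumed about Lipschitz constants, margins, moments, the number of labels or the VC dimension, and both rates are optimal. Consequently, a single rule with no tuning parameters is optimal for bounded convex and for exp-concave problems. Structured SVMs and conditional random fields trained by it generalize at a rate independent of the label space. Finally, for smooth non-convex losses we show that all stationary points generalize, unless $O(d)$ examples already create exponentially many of them.

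## 1 Introduction

In structured prediction a label may be a sentence, a parse tree or a segmentation, so the label space $\mathcal Y$ is huge. A standard approach scores each label by a linear function of $d$ features and fits the $d$ weights by convex optimization. Conditional random fields (Lafferty et al., 2001) and structured SVMs (Taskar et al., 2003; Tsochantaridis et al., 2004) work in this way. One would expect about $d$ examples to suffice for fitting $d$ numbers.

Daniely and Shalev-Shwartz (2014) showed that this expectation needs care. For general multiclass problems they proved that optimal learners must be improper, and they conjectured a characterization of the sample complexity. That characterization is now a theorem (Brukhim et al., 2022; Hanneke et al., 2026; Pabbaraju, 2026). However, general classes cannot be learned with finitely many ERM calls (Daskalakis and Golowich, 2024) or by local regularization (Hou, 2026).

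For linear classes, Daniely and Shalev-Shwartz found that some ERMs need order $d\log|\mathcal Y|$ examples, while a well chosen one needs only order $d$. The good ERM is determined by $d$ of the examples, by Carathéodory's theorem. Arguments of this kind give optimal rates whenever the learner *intersects* convex constraints (Campi and Garatti, 2008; Bousquet et al., 2020).

On noisy data one minimizes a *sum* of convex functions instead. The minimizer then depends on every example, and these arguments no longer apply. Two questions arise.

1. Does the number of parameters, by itself, limit how much convex training can overfit?
2. Is there one simple rule that is optimal for all convex problems with $d$ parameters?

Each of the usual tools needs an additional assumption. Uniform convergence fails for linear multiclass predictors in dimension $3$ (Daniely and Shalev-Shwartz, 2014) and for bounded convex losses in dimension $2$ (Feldman, 2016). The stability analysis of regularized ERM needs a Lipschitz constant (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010), as does the sharp analysis of plain ERM (Carmon et al., 2024). Margin bounds depend on norms and on the structure of the labels (Collins, 2005; Cortes et al., 2016). Bounds based on description length or mutual information (Dwork et al., 2015; Xu and Raginsky, 2017) cover every evaluation loss, but they charge for the precision of the parameters.

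We first show that the answer to the first question is negative for ERM, even when there are no ties to break. We then answer both questions positively for a small variant of ERM: draw a uniformly random probability vector $\xi$ and minimize the $\xi$-weighted training loss. Our main result (Theorem 5) says that, as far as overfitting is concerned, this rule behaves like a choice among $2^{O(d)}$ fixed hypotheses. The evaluation loss may be any bounded measurable function, unrelated to the training loss.

The rule itself is old. It is one draw from the Bayesian bootstrap (Rubin, 1981; Newton and Raftery, 1994), which is normally used to quantify uncertainty. To our knowledge, the guarantee is new. Soloff et al. (2024) proved that resampling makes any bounded predictor stable after averaging over the resamples. Here we control the whole law of a single draw.

The proof borrows two ideas. One is the formula for the density of a perturbed minimizer, familiar from private learning (Chaudhuri et al., 2011). The other is the recurrence for simplex splines (Micchelli, 1980), which expresses the volume of a section of a simplex through its facets. We combine a version of this recurrence with log-concavity to obtain a pointwise inequality between the output densities before and after an example is deleted. As in the analysis of stable compression, we then delete half of the sample.

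Section 4 derives the consequences for structured prediction and for stochastic convex optimization. Section 5 drops convexity.

**Basic definitions.** A *convex problem* consists of a nonempty compact convex set $W\subset\mathbb R^d$, an example space $\mathcal Z$, and a *training loss* $f:W\times\mathcal Z\to\mathbb R$ that is convex and continuous in $w$. None of our bounds depends on the size of $W$, and any convex regularizer can be included in $f$. An *evaluation loss* is any function $\ell:W\times\mathcal Z\to[0,1]$. All functions are assumed measurable.

For a distribution $\mathcal D$ on $\mathcal Z$, a sample $S=(z_1,\dots,z_m)$ and a probability vector $\xi$, write
$$\mathrm{Err}_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z),\qquad \mathrm{Err}_S(w)=\frac1m\sum_i\ell(w,z_i),\qquad \mathrm{Err}_{S,\xi}(w)=\sum_i\xi_i\ell(w,z_i).$$
Let $V(w)=\mathrm{Var}_{z\sim\mathcal D}\,\ell(w,z)$ and $F(w)=\mathbb E_{z\sim\mathcal D}f(w,z)$.

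A *linear class* is given by a finite label set $\mathcal Y$ and a map $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^d$. It predicts $h_w(x)=\arg\max_y\langle w,\Psi(x,y)\rangle$, with any fixed rule for ties. The evaluation loss is $\ell(w,(x,y))=\mathrm{cost}(h_w(x),y)$, where $\mathrm{cost}$ takes values in $[0,1]$ and $\mathrm{cost}(y,y)=0$. The *hinge* and *cross-entropy* training losses are
$$\max_{y'}\big[\mathrm{cost}(y',y)+\langle w,\Psi(x,y')-\Psi(x,y)\rangle\big],\qquad \log_2\sum_{y'}e^{\langle w,\Psi(x,y')-\Psi(x,y)\rangle}.$$
Both are convex upper bounds on $\ell$.

For nonempty $T\subseteq[m]$, let $\Delta_T$ be the simplex of probability vectors supported on $T$. The squared Hellinger distance is $H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. We apply it to random variables through their laws.

## 2 No tie-breaking rule can save ERM

In the lower bound of Daniely and Shalev-Shwartz (2014), the bad ERM makes a poor choice among many minimizers. For sums of convex losses, ERM can fail without having any choice.

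**Theorem 1.** *For every $m$ and every $\beta\in(0,1/10)$ there are a linear class and a distribution, with $W$ a two-dimensional disc and with $(1/\beta)^{O(m)}$ labels, such that:*

- *The hinge loss takes values in $[0,2]$, and some $w\in W$ has $\mathrm{Err}_{\mathcal D}(w)=0$ and $F(w)\le3\beta$.*
- *On every sample of size $m$ the empirical hinge loss has a unique minimizer. Its training error is $0$ and its test error is at least $1-\beta$.*

The proof is in Appendix C.1. Following Daniely and Shalev-Shwartz (2014) and Feldman (2016), we place one label for each possible sample on a circle. A small linear term drives the minimizer to the point of the circle that encodes the observed sample. At that point the corresponding label wins on every unseen instance.

## 3 An optimal learner for convex problems

We first describe the learner. We then analyze the deletion of one example from a fixed sample, and finally pass to i.i.d. samples.

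### 3.1 Randomly weighted ERM

> **Algorithm 1: Randomly weighted ERM**
>
> 1. **Input:** a sample $z_1,\dots,z_m$.
> 2. Draw $\xi$ uniformly from $\Delta_{[m]}$, for example by normalizing $m$ independent exponential variables.
> 3. **Output:** the minimizer $\hat w$ of $\sum_i\xi_if(w,z_i)$ over $W$. If there are several, take the one of least norm.

The algorithm is proper and solves one convex program. We write $\hat w_T$ for its output on the subsample indexed by $T$. Equivalently, $\hat w_T$ is obtained by drawing $\xi$ uniformly from $\Delta_T$.

### 3.2 Analysis

**Theorem 2.** *For every convex problem and every sample of size $m\ge2$,*
$$\sum_{i=1}^mH^2\big(\hat w_{[m]},\hat w_{[m]\setminus i}\big)\le3d+2 .$$

The order is tight. Take $m>d$ and $W=[0,1]^d$, with loss $(w_i-1)^2$ on example $i\le d$ and loss $0$ on the rest. The sum is then $d$.

For a function $L$ on $\Delta_{[m]}$, let $L_T$ denote its average over $\Delta_T$. Call $L$ *$k$-simple* if $L(\xi)=\psi(\Pi\xi)$, where $\Pi:\mathbb R^m\to\mathbb R^k$ is linear and $\psi\ge0$ is continuous and log-concave. Say that $L$ has *width $k$* if it is a finite sum of $k$-simple functions.

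**The output density has small width.** We first treat the *smoothed case*. Here the losses $f_1,\dots,f_m$ are smooth and strongly convex on $\mathbb R^d$, and the output minimizes $\sum_i\xi_if_i(w)-\langle\gamma,w\rangle$ over $\mathbb R^d$. The vector $\gamma$ is an independent spherical Gaussian, with density $\varphi$. No bound will depend on the variance of $\gamma$, and Appendix C.2 removes the smoothing by a limit.

Given $\xi$, the output is the preimage of $\gamma$ under the diffeomorphism $\sum_i\xi_i\nabla f_i$. Its density at $w$ is therefore
$$L^w(\xi)=\varphi\Big(\sum_i\xi_i\nabla f_i(w)\Big)\,\det\Big(\sum_i\xi_i\nabla^2f_i(w)\Big),\tag{1}$$
and the density of $\hat w_T$ at $w$ is $L^w_T$.

Write each Hessian as a sum of positive semidefinite matrices of rank one. By the Cauchy–Binet formula, the determinant in (1) is a polynomial of degree $d$ in $\xi$ with nonnegative coefficients. Each monomial is log-concave on the positive orthant and involves at most $d$ coordinates. The Gaussian factor is a log-concave function of $d$ linear forms. Hence **$L^w$ has width $2d$**. This is all that we need from convexity.

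**From a simplex to its facets.**

**Lemma 3.** *Let $L$ be $k$-simple, $|T|=N\ge2$ and $L_T>0$. Let $\pi$ be the probability measure on $\Delta_T$ with density proportional to $L$, and let $c$ be its mean. For $i\in T$ put*
$$s_i=(N-1)\,c_i\,L_{T\setminus i}/L_T .$$
*Then $s_i\le1$ for every $i$, and $\sum_{i\in T}s_i\ge N-1-k$.*

*Proof.* Under $\pi$, the coordinate $\xi_i$ has density
$$q_i(u)=\frac{(N-1)(1-u)^{N-2}}{L_T}\ \mathbb E_{\xi'\sim\Delta_{T\setminus i}}\,L\big(ue_i+(1-u)\xi'\big),\qquad u\in[0,1].$$
It is continuous, and $s_i=c_iq_i(0)$. By Prékopa's theorem it is log-concave, so $q_i(0)q_i(u+v)\le q_i(u)q_i(v)$ for $u,v\ge0$. Integrating over $u$ and $v$ gives $q_i(0)c_i\le1$.

For the second claim we shrink the simplex towards $c$. For $t\in(0,1)$ let
$$\Delta^t=c+t(\Delta_T-c)=\{\xi\in\Delta_T:\ \xi_i\ge(1-t)c_i\text{ for all }i\in T\}.$$
By the union bound, as $t\to1$,
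$$1-\pi(\Delta^t)\le(1-t)\sum_is_i+o(1-t).\tag{2}$$

Next we bound $\pi(\Delta^t)$ from above. Let $k'\le k$ be the dimension of $\Pi\Delta_T$. Let $g$ be the density of $\Pi\xi$ on the affine hull of this set when $\xi$ is uniform. It is log-concave, again by Prékopa's theorem.

The point $y_0=\Pi c$ is the mean of the probability density $\psi g/L_T$, so it lies in the relative interior of $\Pi\Delta_T$. Hence $\log g$ has a supergradient $a$ at $y_0$. Given $y$, put $y'=y_0+(y-y_0)/t$ and $\theta=(1-t)/t$. Since $y=ty'+(1-t)y_0$, log-concavity gives
$$g(y')\le g(y)\big(g(y)/g(y_0)\big)^{\theta}\le g(y)\,e^{\theta\langle a,\,y-y_0\rangle}.$$
Therefore
$$\begin{aligned}\pi(\Delta^t)&=\frac{t^{N-1}}{L_T}\int\psi\big(y_0+t(y'-y_0)\big)g(y')\,dy'=\frac{t^{N-1-k'}}{L_T}\int\psi(y)g(y')\,dy\\&\le t^{N-1-k'}\ \mathbb E_\pi\,e^{\theta\langle a,\,\Pi\xi-y_0\rangle}=t^{N-1-k'}\big(1+O(\theta^2)\big).\end{aligned}$$
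The last step holds because $\Pi\xi-y_0$ is bounded and has mean zero under $\pi$. (If $k'=0$, then $L$ is constant on $\Delta_T$ and $\pi(\Delta^t)=t^{N-1}$.) Comparing with (2) and letting $t\to1$ completes the proof. ∎

The next lemma eliminates the unknown vector $c$.

**Lemma 4.** *Let $L$ have width $k$, let $h\in(0,\infty)^m$, and suppose that $L(\xi)=0$ whenever $\langle\xi,h\rangle>1$. If $|T|=N\ge k+2$, then*
$$\Big(1-\frac{k+1}N\Big)^{3/2}\sqrt{L_T}\ \le\ \frac1N\sum_{i\in T}\sqrt{L_{T\setminus i}/h_i}\,.$$
*In particular, this holds with $h=(1,\dots,1)$ for every $L$ of width $k$.*

*Proof.* Suppose first that $L$ is $k$-simple. We may assume that $L_T>0$. The hypothesis gives $\sum_ic_ih_i\le1$. By Lemma 3 and Hölder's inequality,
$$N-1-k\le\sum_is_i\le\sum_is_i^{1/3}\le\Bigg(\sum_i\sqrt{\frac{L_{T\setminus i}}{h_iL_T}}\Bigg)^{2/3}\Big((N-1)\sum_ic_ih_i\Big)^{1/3}.$$
The last factor is at most $N^{1/3}$, and rearranging gives the claim.

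In general $L$ is a sum of $k$-simple functions $L^{(\alpha)}$. They are nonnegative, so each satisfies the hypothesis. Write the inequality for each $\alpha$, take the Euclidean norm over $\alpha$, and apply the triangle inequality on the right. ∎

*Proof of Theorem 2.* The claim is trivial if $m\le2d+1$. Otherwise, in the smoothed case, apply Lemma 4 to $L^w$ with $h=(1,\dots,1)$. Multiply by $\sqrt{L^w_{[m]}}$ and integrate over $w$. This gives
$$1-\frac1m\sum_iH^2\big(\hat w_{[m]},\hat w_{[m]\setminus i}\big)\ge\Big(1-\frac{2d+1}m\Big)^{3/2}\ge1-\frac{3d+2}m .$$
Lemma 11 in Appendix C.2 transfers this to Algorithm 1. ∎

### 3.3 PAC optimality: from one deletion to many

From here to the end of Section 4 we assume that $m\ge8d+8$, and for $\delta\in(0,1)$ we put
$$\varepsilon=\frac{6d+6+\ln(2/\delta)}{\lfloor m/2\rfloor}.$$
Probabilities are over $S\sim\mathcal D^m$ and the weights $\xi$.

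**Theorem 5 (main).** *For every convex problem, every evaluation loss and every distribution, with probability at least $1-\delta$,*
$$\mathrm{Err}_{\mathcal D}(\hat w)\le\min\big\{\mathrm{Err}_S(\hat w),\ \mathrm{Err}_{S,\xi}(\hat w)\big\}+\sqrt{8V(\hat w)\,\varepsilon}+2\varepsilon .$$

Applying the theorem to $1-\ell$ bounds the deviation in the other direction. Moreover $V\le\mathrm{Err}_{\mathcal D}$, so completing the square gives
$$\sqrt{\mathrm{Err}_{\mathcal D}(\hat w)}\le\sqrt{\min\{\mathrm{Err}_S(\hat w),\mathrm{Err}_{S,\xi}(\hat w)\}}+4\sqrt\varepsilon.\tag{3}$$
In particular, zero training error implies test error at most $16\varepsilon$.

The proof starts by iterating Lemma 4. Below, $\mathbb E_T$ is the average over all $T\subseteq[m]$ of size $\lceil m/2\rceil$.

**Lemma 6.** *Fix a sample and measurable functions $h_1,\dots,h_m:\mathbb R^d\to[a,b]$, where $0<a\le b<\infty$. For each of the choices $p=\xi$ and $p=(\frac1m,\dots,\frac1m)$,*
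$$\Pr\Big(\sum_ip_ih_i(\hat w)<1\Big)\le e^{6d+6}\ \mathbb E_T\,\mathbb E\prod_{i\notin T}\frac1{h_i(\hat w_T)}.\tag{4}$$

*Proof.* By Lemma 11, it suffices to treat the smoothed case.

Let $L$ and $h$ be as in Lemma 4, with $k=2d+1$, and write $h^{-T}=\prod_{i\notin T}h_i^{-1}$. Apply that lemma for $N=m,m-1,\dots,\lceil m/2\rceil+1$. We obtain
$$\sqrt{L_{[m]}}\le K\,\mathbb E_T\sqrt{L_T\,h^{-T}},\qquad K=\prod_N\Big(1-\frac{2d+2}N\Big)^{-3/2}.\tag{5}$$
In this product $(2d+2)/N\le\frac12$ and $\sum_N1/N\le\ln2$. Since $-\ln(1-x)\le2x\ln2$ on $[0,\frac12]$, we have $\ln K^2\le6(\ln2)^2(2d+2)\le6d+6$.

Now fix $w$ and put $h_i=h_i(w)$.

*The case $p=\xi$.* For $r>0$ let $\chi_r(y)=\min\{1,r(1-y)_+\}$. This function is continuous and log-concave, so $L(\xi)=L^w(\xi)\chi_r(\langle\xi,h\rangle)$ has width $2d+1$. It vanishes when $\langle\xi,h\rangle>1$, and it is at most $L^w$. By (5) and Jensen's inequality,
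$$L_{[m]}\le K^2\,\mathbb E_T\big[L^w_T\,h^{-T}\big].$$
Letting $r\to\infty$ and integrating over $w$ gives (4).

*The case of uniform $p$.* Apply (5) to $L^w$ and the vector $(1,\dots,1)$. The Cauchy–Schwarz and Maclaurin inequalities give
$$L^w_{[m]}\le K^2\,\mathbb E_T\big[L^w_T\,h^{-T}\big]\cdot\mathbb E_T\prod_{i\notin T}h_i\le K^2\,\mathbb E_T\big[L^w_T\,h^{-T}\big]\cdot\Big(\frac1m\sum_ih_i\Big)^{\lfloor m/2\rfloor}.$$
Integrate over those $w$ for which $\frac1m\sum_ih_i(w)<1$. ∎

On the right side of (4), the deleted examples are fresh test points for $\hat w_T$. It follows that a harmonic mean over the distribution can hardly exceed the corresponding arithmetic mean over the sample.

**Theorem 7.** *Let $h:W\times\mathcal Z\to(0,\infty)$ be bounded and bounded away from zero. With probability at least $1-\delta$, for both choices of $p$ in Lemma 6,*
$$\Big(\sum_ip_i\,h(\hat w,z_i)\Big)\cdot\mathbb E_{z\sim\mathcal D}\frac1{h(\hat w,z)}\ \ge\ e^{-\varepsilon}.$$

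*Proof.* The statement is unchanged when $h$ is multiplied by a positive function of $w$. So assume that $\mathbb E_z[1/h(w,z)]=e^{-\varepsilon}$ for every $w\in W$.

Apply Lemma 6 with $h_i=h(\cdot,z_i)$, extended by a constant outside $W$, and average over $S$. The examples outside $T$ are independent of each other and of $\hat w_T$. So for each choice of $p$, the probability of failure is at most $e^{6d+6}e^{-\varepsilon\lfloor m/2\rfloor}=\delta/2$. ∎

*Proof of Theorem 5.* Let $\lambda(w)=\min\{\frac12,\sqrt{\varepsilon/(2V(w))}\}$ and
$$h(w,z)=1+\lambda(w)\big(\ell(w,z)-\mathrm{Err}_{\mathcal D}(w)\big)\in[\tfrac12,\tfrac32].$$
For $x\ge-\frac12$ we have $\frac1{1+x}\le1-x+2x^2$. Hence $\mathbb E_z[1/h]\le e^{2\lambda^2V}$. By Theorem 7, at $w=\hat w$,
$$1+\lambda\Big(\sum_ip_i\ell(w,z_i)-\mathrm{Err}_{\mathcal D}(w)\Big)\ge e^{-\varepsilon-2\lambda^2V}\ge1-\varepsilon-2\lambda^2V .$$
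Thus $\mathrm{Err}_{\mathcal D}(w)-\sum_ip_i\ell(w,z_i)\le\varepsilon/\lambda+2\lambda V\le\sqrt{8V\varepsilon}+2\varepsilon$. ∎

## 4 Optimal learning for linear classes and for bounded losses

### 4.1 Linear classes

**Theorem 8.** *Consider any linear class in dimension $d$, any cost, and any distribution on $\mathcal X\times\mathcal Y$, not necessarily realizable.*

- *For every convex training loss, the output of Algorithm 1 satisfies (3) with probability at least $1-\delta$.*
- *If the training loss is the hinge loss, the cross-entropy, or any other convex upper bound on $\ell$, then for every $w^*\in W$,*
$$\mathbb E\,\mathrm{Err}_{\mathcal D}(\hat w)\le F(w^*)+O\Big(\sqrt{F(w^*)\,d/m}+d/m\Big).$$

*The implied constant is absolute.*

*Proof.* The first part is a special case of Theorem 5. For the second,
$$\mathrm{Err}_{S,\xi}(\hat w)\le\sum_i\xi_if(\hat w,z_i)\le\sum_i\xi_if(w^*,z_i),$$
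and the last sum has expectation $F(w^*)$. Let $Y=\big(\sqrt{\mathrm{Err}_{\mathcal D}(\hat w)}-\sqrt{\mathrm{Err}_{S,\xi}(\hat w)}\big)_+$. Since (3) holds for every $\delta$, integrating the tail gives $\mathbb EY^2=O(d/m)$. By the triangle inequality in $L^2$,
$$\sqrt{\mathbb E\,\mathrm{Err}_{\mathcal D}(\hat w)}\le\sqrt{F(w^*)}+O\big(\sqrt{d/m}\big).\qquad∎$$

The features and the training loss may be unbounded, and $|\mathcal Y|$ plays no role. By Theorem 1, both parts fail for unweighted ERM. On the problem of that theorem, ERM has error at least $1-\beta$, while Algorithm 1 has expected error $O(\beta+1/m)$.

### 4.2 Bounded convex and exp-concave problems

We now evaluate the learner by its own training loss. Recall that $f$ is *$\eta$-exp-concave* if $e^{-\eta f(\cdot,z)}$ is concave for every $z$.

**Theorem 9.** *Consider a convex problem in which $f$ takes values in $[0,1]$. Let $w^*$ minimize $F$, and let $X(w,z)=f(w,z)-f(w^*,z)$. Each of the following holds with probability at least $1-\delta$.*

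- $F(\hat w)-F(w^*)\le\sqrt{8\,\mathrm{Var}_zX(\hat w,z)\ \varepsilon}+4\varepsilon\le\sqrt{8\varepsilon}+4\varepsilon.$
- *If $f$ is $\eta$-exp-concave, then* $F(\hat w)-F(w^*)\le(2+6/\eta)\,\varepsilon.$

The first part is Theorem 5 for $\ell=(1+X)/2$, since $\sum_i\xi_iX(\hat w,z_i)\le0$. The second is proved in Appendix C.3.

As to tightness, let $W=[0,1]^d$, $\mathcal Z=[d]\times\{0,1\}$ and $f(w,(j,b))=|w_j-b|$. This is randomized binary classification on $d$ shattered points. The classical lower bounds for this problem (see Anthony and Bartlett, 1999) show that no learner improves on the order $\sqrt\varepsilon$, or on the order $\varepsilon$ in the realizable case. The same example shows that Theorem 5 is tight. With the loss $(w_j-b)^2$, the problem is to estimate $d$ Bernoulli means, and the order $\varepsilon$ is necessary for constant $\eta$.

For exp-concave losses, the rate $d/m$ was known in expectation under smoothness (Koren and Levy, 2015). With high probability it was known for Lipschitz losses up to a logarithmic factor (Mehta, 2017), and without that factor under a geometric condition on the gradients (Puchkin and Zhivotovskiy, 2023). Theorem 9 needs no condition on the gradients, and the algorithm does not need to know $\eta$.

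## 5 Beyond convexity

Without convexity, even one parameter can encode the whole sample in the location of a minimizer. After random weighting, this is possible only if the loss has very many stationary points. Moreover, these must already appear on samples of size $O(d)$.

Let $W\subseteq\mathbb R^d$ be open, and let $f(\cdot,z)$ be twice continuously differentiable. Draw $\xi$ uniformly from the simplex and $\gamma\sim N(0,\sigma^2I)$, where $\sigma>0$ may be arbitrarily small. Call $w\in W$ *stationary* if $\sum_i\xi_i\nabla f(w,z_i)=\gamma$. Let $M\ge1$ be an upper bound on the expected number of stationary points for i.i.d. samples of each size at most $3d+2$.

**Theorem 10.** *There is an absolute constant $C$ such that the following holds for every evaluation loss, every distribution and every $m\ge3d+2$. With probability at least $1-\delta$, all stationary points $w$ satisfy*
$$|\mathrm{Err}_{\mathcal D}(w)-\mathrm{Err}_S(w)|\le\sqrt{V(w)\rho}+\rho,\qquad\rho=C\,\frac{d\ln(m/\delta)+\ln M}m .$$

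The bound does not depend on $\sigma$ or on the size of any derivative. It covers every optimization method that converges to a stationary point. Strictly convex losses have $M=1$. Polynomials of degree $D$ in $w$ have $M\le D^d$, by Bézout's theorem, since almost surely all stationary points are nondegenerate.

The proof is in Appendix C.4. It extends the use of Carathéodory's theorem from points to densities: the intensity of stationary points for the whole sample is dominated by the intensities for its subsamples of size at most $3d+2$.

## References

- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.
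- M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optimization*, 2008.
- D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.
- K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- M. Collins. Parameter estimation for statistical parsing models: theory and practice of distribution-free methods. In *New Developments in Parsing Technology*, 2005.
- C. Cortes, V. Kuznetsov, M. Mohri and S. Yang. Structured prediction theory based on factor graph complexity. *NIPS*, 2016.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014. arXiv:1405.2420.
- C. Daskalakis and N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? *COLT*, 2024.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NIPS*, 2015.
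- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.
- S. Hanneke, Q. Meng, S. Moran and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.
- E. Hou. Local regularization does not characterize multiclass PAC learnability. arXiv:2607.23449, 2026.
- T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. *NIPS*, 2015.
- J. Lafferty, A. McCallum and F. Pereira. Conditional random fields: probabilistic models for segmenting and labeling sequence data. *ICML*, 2001.
- N. Mehta. Fast rates with high probability in exp-concave statistical learning. *AISTATS*, 2017.
- C. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.*, 1980.
- M. Newton and A. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. *JRSS B*, 1994.
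- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. *COLT*, 2023.
- D. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 1981.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- J. Soloff, R. Barber and R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.
- B. Taskar, C. Guestrin and D. Koller. Max-margin Markov networks. *NIPS*, 2003.
- I. Tsochantaridis, T. Hofmann, T. Joachims and Y. Altun. Support vector machine learning for interdependent and structured output spaces. *ICML*, 2004.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NIPS*, 2017.

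## A Scope and further directions

Our bounds depend on the dimension. When $d$ exceeds $m$, they do not replace bounds based on margins. It would be interesting to find one rule that attains the better of the two for every evaluation loss.

Theorem 8 competes with the best value of the training loss, not with the best value of the cost.

Our theorems concern the exact minimizer, and hence any fixed function of it, such as a rounding. A solver whose numerical error is chosen adversarially is not covered, since it could hide the sample in that error.

Finally, we do not know whether $d\ln(m/\delta)$ can be replaced by $d+\ln(1/\delta)$ in Theorem 10.

## B Background

We use the following standard facts.

- **Prékopa's theorem** (Prékopa, 1973). The image of a log-concave density under a surjective affine map is a log-concave density.
- **Maclaurin's inequality.** For $h_1,\dots,h_m\ge0$, the average of $\prod_{i\in U}h_i$ over the sets $U$ of size $j$ is at most $(\frac1m\sum_ih_i)^j$.
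- **Semicontinuity.** $H^2(\mu,\nu)$ is jointly lower semicontinuous under weak convergence. This follows from $\int\sqrt{d\mu\,d\nu}=\inf_u\frac12(\int u\,d\mu+\int u^{-1}d\nu)$, where $u$ ranges over positive continuous functions with $u$ and $1/u$ bounded.
- **Area formula.** If $W\subseteq\mathbb R^d$ is open, $G:W\to\mathbb R^d$ is $C^1$, and $u\ge0$ is measurable, then $\int\sum_{w:G(w)=\gamma}u(w)\,d\gamma=\int_Wu(w)|\det DG(w)|\,dw$.
- **Markov's polynomial inequality.** A univariate polynomial $R$ of degree at most $d$ satisfies $\max_{[0,1]}|R'|\le2d^2\max_{[0,1]}|R|$.
- **Bernstein's inequality.** Consider a sum of at most $m$ independent centered variables in $[-1,1]$, each of variance $V$. It exceeds $\sqrt{2mVt}+t$ in absolute value with probability at most $2e^{-t}$.

## C Proofs

### C.1 Proof of Theorem 1

Let $N=\lceil m/\beta\rceil$. Instances are uniform on $\mathcal X=[N]$, and the correct label is always $*$. Let $W=\{(u,1):u\in\mathbb R^2,\ \|u\|\le1\}$.

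Put $v_x=(1,(m+1)^{-x})$. For a multiset $A$ of $m$ instances, let $u_A$ be the unit vector in the direction of $\sum_{x\in A}v_x$. Expansions in base $m+1$ are unique, so the vectors $u_A$ are distinct. Choose $R\ge4$ such that $R(1-\langle u_A,u_B\rangle)\ge2$ whenever $A\ne B$.

The labels are $*$, $\circ$, and the $\binom{N+m-1}m=(1/\beta)^{O(m)}$ multisets. The following scores are linear in $(u,1)$, so they define $\Psi$.

| label | cost against $*$ | score at instance $x$ |
|---|---|---|
| $*$ | $0$ | $0$ |
| $\circ$ | $3\beta$ | $-\beta\langle u,v_x\rangle$ |
| $B$ with $x\in B$ | $1$ | $-1$ |
| $B$ with $x\notin B$ | $1$ | $\beta-R(1-\langle u,u_B\rangle)$ |

Since $\|v_x\|\le\sqrt2$, the hinge loss is
$$f(u,x)=\max\Big\{\beta\big(3-\langle u,v_x\rangle\big),\ \max_{B\not\ni x}\big[1+\beta-R(1-\langle u,u_B\rangle)\big]\Big\}\in[0,2].$$
At $u=(\frac12,0)$, every label other than $*$ has a negative score, and $f\le3\beta$. This proves the first part.

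Let $A$ be the multiset of observed instances. The empirical average of the first term of $f$ is minimized over the disc only at $u_A$. For $x\in A$ the second term is negative at $u_A$, because $B\not\ni x$ implies $B\ne A$. Hence $u_A$ is the unique minimizer of the empirical hinge loss.

At $u_A$ the prediction is $*$ for every $x\in A$. For $x\notin A$, the label $A$ has score $\beta$ and all other scores are at most $0$. So the training error is $0$ and the test error is at least $1-m/N\ge1-\beta$. ∎

### C.2 Removing the smoothing

**Lemma 11.** *Suppose that the inequality of Theorem 2, or inequality (4), holds in every smoothed case. Then it holds for Algorithm 1 on every convex problem.*

*Proof.* Fix the sample. A *rule* is a measurable map $\omega:\Delta_{[m]}\times\mathbb R^d\to\mathbb R^d$. It defines outputs $\hat w_T=\omega(\xi,\gamma_0)$, where $\xi$ is uniform on $\Delta_T$ and $\gamma_0$ is a standard Gaussian.

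The inequality of Theorem 2 is preserved under pointwise limits of rules, by the semicontinuity of $H^2$. For continuous $h_i$, so is (4). Indeed, its left side is the probability of a strict inequality, so Fatou's lemma applies, and its right side converges by bounded convergence.

We reach Algorithm 1 from smoothed cases by three successive pointwise limits. Write $f_i=f(\cdot,z_i)$, and for $r>0$ let
$$f_i^r(w)=\min_{u\in W}\big[f_i(u)+r\|u-w\|^2\big].$$
These functions are finite and convex on $\mathbb R^d$, and uniformly bounded below. As $r\to\infty$ they increase to $f_i$ on $W$ and to $+\infty$ outside $W$.

1. Fix $r,\lambda>0$. Convolve each $f_i^r$ with a smooth probability density supported in the ball of radius $\sigma$. Add $\lambda\|w\|^2$, and take $\gamma=\sigma\gamma_0$. This is a smoothed case. As $\sigma\to0$, the objective converges locally uniformly to the strongly convex function $G_r=\sum_i\xi_if_i^r+\lambda\|\cdot\|^2$. Its minimizer therefore converges to the minimizer $w_r$ of $G_r$.

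2. As $r\to\infty$, $G_r$ increases to the function $G_\infty$ that equals $\sum_i\xi_if_i+\lambda\|\cdot\|^2$ on $W$ and $+\infty$ elsewhere. The points $w_r$ are bounded. Each of their limit points $\bar w$ satisfies $G_{r'}(\bar w)\le\min G_\infty$ for all $r'$. Thus $w_r$ converges to the unique minimizer $w^\lambda$ of $G_\infty$.

3. Let $\hat w$ be the minimizer of least norm of $\sum_i\xi_if_i$ on $W$. Then $\|w^\lambda\|\le\|\hat w\|$ and $\sum_i\xi_if_i(w^\lambda)\le\sum_i\xi_if_i(\hat w)+\lambda\|\hat w\|^2$. Hence $w^\lambda\to\hat w$ as $\lambda\to0$.

It remains to allow measurable $h_i$ in (4). Approximate them by continuous functions with values in $[a,b]$, almost everywhere with respect to the sum of the laws of all the $\hat w_T$. Then apply Fatou's lemma and bounded convergence once more. ∎

### C.3 Proof of the second part of Theorem 9

Let $Q$ be a probability measure on $\mathcal Z$, let $v$ minimize $\mathbb E_Qf(\cdot,z)$, and let $w\in W$. Put $U=e^{\eta(f(v,z)-f(w,z))}$, which is bounded. Exp-concavity gives
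$$f\big((1-t)v+tw,z\big)\le f(v,z)-\tfrac1\eta\ln\big(1+t(U-1)\big).$$
So $\mathbb E_Q\ln(1+t(U-1))\le0$. Dividing by $t$ and letting $t\to0$ yields $\mathbb E_QU\le1$.

Let $h=e^{\eta X/2}$ and $r(z)=1/h(\hat w,z)$. We use this observation twice.

- For the weighted sample, with $v=\hat w$ and $w=w^*$, it gives $\sum_i\xi_ih(\hat w,z_i)^2\le1$. Hence $\sum_i\xi_ih(\hat w,z_i)\le1$.
- For $\mathcal D$, with $v=w^*$ and $w=\hat w$, it gives $\mathbb E_zr^2\le1$.

By Theorem 7, with probability at least $1-\delta$ we have $\mathbb E_zr\ge1-\varepsilon$. On this event $\mathbb E_z(1-r)^2\le2\varepsilon$.

For every real $x$, the number $q=1-e^{-x}$ satisfies $x\le q+(1+x_+)q^2$. For $x\le0$ this follows from $u-\ln(1+u)\le u^2$ with $u=-q$. For $x>0$ we have $x\le q(1+x)$, so $x-q\le qx\le q^2(1+x)$.

Taking $x=\eta X(\hat w,z)/2\le\eta/2$ and averaging over $z$,
$$\tfrac\eta2\big(F(\hat w)-F(w^*)\big)\le\varepsilon+(1+\tfrac\eta2)\,2\varepsilon=(3+\eta)\varepsilon.\qquad∎$$

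### C.4 Proof of Theorem 10

Without convexity the determinant in (1) may have coefficients of both signs. The following lemma replaces Lemma 4.

**Lemma 12.** *Let $m\ge3d+2$ and $\tau\in(0,1)$. Let $L(\xi)=\varphi(\sum_i\xi_ig_i)\,|P(\xi)|$, where $g_i\in\mathbb R^d$, $\varphi\ge0$ is measurable, and $P$ is a polynomial of degree at most $d$. Then, for an absolute constant $C_0$,*
$$\mathbb E_{\xi\sim\Delta_{[m]}}\Big[L(\xi)\,\mathbf 1[\min_i\xi_i\ge\tau]\Big]\le(m/\tau)^{C_0d}\sum_{1\le|B|\le3d+2}L_B .$$

*Proof.* **Coordinates.** The vectors $a_i=(g_i,1)$ span a space of some dimension $n\le d+1$. Choose among them a basis $(a_b)_{b\in B_0}$ of maximal volume, and let $J=[m]\setminus B_0$. For $j\in J$ write $a_j=\sum_bA_{bj}a_b$. By Cramer's rule $|A_{bj}|\le1$, and the last coordinate shows that $\sum_bA_{bj}=1$.

Use the coordinates $t=\xi_J$ and $y=\xi_{B_0}+At$. Then $\sum_by_b=1$, and $\sum_i\xi_ig_i=\sum_by_bg_b$ depends only on $y$. The change of variables has determinant one. So for $B\supseteq B_0$, the uniform law on $\Delta_B$ has density $(|B|-1)!\ge1$ with respect to $dy\,dt_{B\setminus B_0}$. Here $dy$ is Lebesgue measure in $n-1$ of the coordinates of $y$.

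Fix $y$, and regard $P$ as a polynomial in $t$ on the slice $Q=\{t\ge0:\ y-At\ge0\}$. We may assume that $Q$ contains a point $t^\circ$ for which all coordinates of $y-At^\circ$ are at least $\tau$. Otherwise this $y$ contributes nothing to the left side.

Since $Q\subseteq\{t\ge0:\sum_jt_j\le1\}$,
$$(m-1)!\int_Q|P|\,dt\le\frac{(m-1)!}{(m-n)!}\max_Q|P|\le m^d\max_Q|P| .$$
For $B\supseteq B_0$, let $Q_B$ be the part of $Q$ on which $t$ vanishes outside $B$. It suffices to find such a $B$, which may depend on $y$, with $|B|\le3d+2$ and
$$\max_Q|P|\le(m/\tau)^{O(d)}\int_{Q_B}|P|\,dt_{B\setminus B_0}.\tag{6}$$

**Choice of $B$.** By Carathéodory's theorem for cones, there is $t^*\ge0$ with at most $n$ nonzero coordinates and $At^*=At^\circ$. Substitute $t=t^*+(\tau/m)s$, and let $R(s)$ be the resulting polynomial.

Since $|A_{bj}|\le1$, every $s\in[0,1]^J$ gives a point of $Q$. Conversely, every point of $Q$ has $|s_j|\le m/\tau$ for all $j$. Let $c$ be a coefficient of $R$ of largest absolute value. As $R$ has at most $m^d$ monomials,
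$$\max_Q|P|\le m^d(m/\tau)^d|c|.\tag{7}$$
Let $B$ consist of $B_0$, the support of $t^*$, and the variables of the monomial with coefficient $c$. Then $q=|B\setminus B_0|\le2d+1$ and $|B|\le3d+2$.

**The integral over $Q_B$.** Let $R_B$ be $R$ with the variables outside $B$ set to zero. It still has $c$ as a coefficient. Let $\|R_B\|$ be its maximal absolute value on $[0,1]^q$.

By Markov's polynomial inequality, each partial derivative multiplies this norm by at most $2d^2$. Hence $|c|\le(2d^2)^d\|R_B\|$. If $q\ge1$, the same inequality shows that $|R_B|\ge\frac12\|R_B\|$ on a subcube of side $1/(4qd^2)$. Therefore
$$\int_{Q_B}|P|\ge(\tau/m)^q\int_{[0,1]^q}|R_B|\ge(m/\tau)^{-O(d)}|c| .$$
If $q=0$, then $Q_B$ is a point and the left side equals $|c|$. Together with (7), this proves (6). ∎

*Proof of Theorem 10.* Let $\tau=\delta/(2m^2)$. Each weight satisfies $\Pr(\xi_i<\tau)\le m\tau$. So the event $E=\{\min_i\xi_i\ge\tau\}$ fails with probability at most $\delta/2$.

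For a parameter $t>0$, call $w$ *bad for $S$* if
$$|\mathrm{Err}_{\mathcal D}(w)-\mathrm{Err}_S(w)|>\sqrt{2V(w)t/m}+(t+3d+2)/m .$$
Define $L^w$ by (1), with the absolute value of the determinant. By the area formula and Lemma 12, the probability that $E$ holds and some stationary point is bad is at most
$$(m/\tau)^{C_0d}\sum_{1\le|B|\le3d+2}\ \int_W\mathbb E_S\big[L^w_B\ \mathbf 1[w\text{ is bad for }S]\big]\,dw .$$

Fix $B$ and $w$. The quantity $L^w_B$ depends only on the examples in $B$. Conditionally on them, $w$ is bad with probability at most $2e^{-t}$, by Bernstein's inequality for the remaining examples. Also $\int_W\mathbb E_SL^w_B\,dw\le M$, again by the area formula.

So the displayed quantity is at most $(m/\tau)^{C_0d}(m+1)^{3d+2}\cdot2Me^{-t}$. This is at most $\delta/2$ for some $t=O(d\ln(m/\delta)+\ln M)$. ∎
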